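# Sharp Thresholds for Estimating the Variance of Subsampled Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Random forests, subbagging and complete cross-validation average a base learner over the size-$k$ subsets of $n$ observations. Error bars require the variance of this average, which must be estimated from the same observations. An unbiased estimator exists for $k\le n/2$. Its ratio consistency had been proved for $k=o(n^{1/2-\epsilon})$, and the accuracy attainable for $k>n/2$ was unknown. We determine the smallest worst-case relative bias of any variance estimator for $n/2<k<n$. It is the value of an explicit approximation problem, and it vanishes if and only if $n-k\gg n^{2/3}$. We then give ratio-consistent estimators under a fourth-cumulant condition, without assuming that the ensemble is approximately linear in the data. They cover every fixed subsampling fraction below one. For ensembles that retain a constant share of their members' variance and have sufficiently small fourth cumulants, ratio consistency is possible if and only if $n-k\gg\sqrt n$. Both lower bounds hold for arbitrary estimators with full knowledge of the base learner.

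## 1 Introduction

Subsampled ensembles are among the few flexible predictors with a developed theory of inference. Viewing them as U-statistics of growing order gives central limit theorems (Mentch & Hooker, 2016; Wager & Athey, 2018; Peng et al., 2022). To turn such a theorem into a confidence interval, one needs an estimate $\hat V$ of the variance $V$ with $\hat V/V\to1$. This property is called ratio consistency.

Large subsamples make this difficult in two ways. First, interactions between observations can carry a constant share of the variance, and the jackknife overcounts them (Efron & Stein, 1981). Second, when $k>n/2$ any two subsamples overlap, so the data contain no pair of independently trained members. Xu et al. (2024) address the first difficulty with an unbiased estimator for $k\le n/2$. They prove its ratio consistency for $k=o(n^{1/2-\epsilon})$ and leave larger $k$ open. For $k>n/2$, it was not known which estimator is best or where the task becomes impossible.

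Our **contributions** are the following.

- In Section 3, we compute the minimax relative bias over all base learners and data distributions. It is governed by $\tau=(n-k)^3/n^2$. For small $\tau$, the variance is determined only up to a factor of order $1/\tau$. For large $\tau$, the optimal relative bias is $e^{-\Theta(\tau)}$.
- In Section 4, we bound the error of the unbiased estimator for all $k\le n/2$. We also construct ratio-consistent estimators beyond $n/2$ and prove a matching impossibility result at $n-k\asymp\sqrt n$.
- In Section 5, we apply the results to cross-validation and to randomized and generative ensembles.

## 2 Background

We first fix notation, and then review earlier estimators and the techniques on which our proofs build.

### 2.1 Subsampled Ensembles

Let $X_1,\dots,X_n$ be i.i.d. from $P$. A **base learner** of order $k$ is a symmetric measurable function $h$ of $k$ observations with values in a separable Hilbert space. We assume $\mathbb E\|h\|^2<\infty$. For a $k$-set $S\subseteq[n]$, write $h_S=h((X_i)_{i\in S})$. With $M=\binom nk$, define

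$$
U=\frac1M\sum_S h_S,\qquad V=\mathbb E\|U-\mathbb EU\|^2,\qquad \sigma^2=\mathbb E\|h_S-\mathbb Eh_S\|^2 .
$$

Throughout, $m=n-k$ is the number of omitted observations and $(x)_d=x(x-1)\cdots(x-d+1)$.

The decomposition of Hoeffding (1948) writes $h_S-\mathbb Eh_S$ as a sum of orthogonal terms $h^T$, one for each nonempty $T\subseteq S$. Here $h^T$ depends only on $(X_i)_{i\in T}$. We call $a_j=\binom kj\mathbb E\|h^{[j]}\|^2$ the **spectrum** of $h$. Define the polynomials

$$
\phi_d(x)=\frac{(k-x)_d}{(k)_d},\qquad r_s(x)=\prod_{i=1}^s\Big(1-\frac{x}{k+i}\Big),\qquad r=r_m .
$$

For $0\le j,d\le k$, we have $\phi_d(j)=\binom{k-d}j/\binom kj$ and $r(j)=\binom kj/\binom nj$. The coefficient of $h^T$ in $U$ is $r(|T|)$. Orthogonality therefore gives

$$
\sigma^2=\sum_{j=1}^ka_j,\qquad V=\sum_{j=1}^ka_jr(j),\qquad \operatorname{Cov}(h_S,h_{S'})=\sum_{j=1}^ka_j\phi_d(j), \tag{1}
$$

where $d=|S\setminus S'|$ and the covariance is the expected inner product after centering.

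### 2.2 Variance Estimators

Consistency results for the infinitesimal jackknife rely on the term $j=1$ dominating $V$ (Wager & Athey, 2018; Peng et al., 2021). Iterated jackknives give two-sided corrections for higher terms (Bousquet & Houdré, 2019).

For real $h$ and $k\le n/2$, the unbiased estimator studied by Wang & Lindsay (2014) and Xu et al. (2024) is

$$
\hat V_0=U^2-\operatorname*{avg}_{S\cap S'=\emptyset}h_Sh_{S'} . \tag{2}
$$

Wang & Lindsay (2017) propose a low-order approximation for larger $k$. For cross-validation, Nadeau & Bengio (2003) and Bengio & Grandvalet (2004) establish obstructions to exact unbiasedness. Fuchs et al. (2013) obtain an unbiased estimator when roughly half of the data or more is held out. These results do not determine how small the bias can be once it cannot be zero.

### 2.3 Polynomial Extrapolation

Our approximation problem is a weighted form of approximate inclusion–exclusion (Linial & Nisan, 1990; Kahn et al., 1996). The unweighted problem has its threshold at degree $\sqrt n$. We use Chebyshev rational functions (Borwein et al., 1994) and interpolation at squares, as in Špalek (2008).

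Pairing polynomial estimators with moment-matching priors is a standard method, see Wu & Yang (2019). The trade-off between bias and coefficient size also appears in population recovery (Polyanskiy et al., 2017). To obtain lower bounds against a known base learner, we use additive secret sharing. A similar device extends partial automorphisms of finite structures (Hubička et al., 2022).

## 3 The Optimal Relative Bias

This section gives our assumption-free result. Proofs are collected in Appendix A.

**Definition 3.1.** An estimator for $h$ is any possibly randomized function $\hat V$ of the sample. It may depend on $h$, but not on $P$. It has **distortion** at most $R$ if

$$
V\le\mathbb E_P\hat V\le RV\qquad\text{for every }P\text{ with }\mathbb E_P\|h\|^2<\infty .
$$

Let $R(n,k)$ be the infimum of all $R$ such that every base learner of order $k$ has an estimator with distortion at most $R$.

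After rescaling the estimator, distortion $R$ is equivalent to relative bias $(R-1)/(R+1)$. For $k\le n/2$, we have $R(n,k)=1$.

Now let $1\le m<k$. For $1\le d\le m$, define the **disagreement** at distance $d$ as

$$
D_d=\operatorname*{avg}_{|S\setminus S'|=d}\ \tfrac12\|h_S-h_{S'}\|^2 .
$$

By (1), any weights $w_d$ satisfy

$$
\mathbb E\sum_{d=1}^mw_dD_d=\sum_{j=1}^ka_jQ(j),\qquad Q=\sum_{d=1}^mw_d(1-\phi_d). \tag{3}
$$

Since $\phi_d$ has degree $d$, every polynomial $Q$ of degree at most $m$ with $Q(0)=0$ arises in this way. The target $r$ also has degree $m$, but $r(0)=1$. This leads to the linear program

$$
E(n,k)=\min\Big\{\max_{1\le j\le k}\frac{|p(j)|}{r(j)}\ :\ \deg p\le m,\ p(0)=1\Big\}. \tag{4}
$$

The next theorem shows that no other use of the data does better.

**Theorem 3.2.** *Let $1\le m<k$ and $\tau=m^3/n^2$. Write $R=R(n,k)$ and $E=E(n,k)$.*

*(a) We have $R=(1+E)/(1-E)$. This distortion is attained by an estimator $\sum_dw_dD_d$ whose weights depend only on $n$ and $k$. There is a fixed real-valued base learner $h^\star$ on a countable space for which no estimator has smaller distortion.*

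*(b) We have*

$$
\frac{e^{-3200\tau}}{1600\,\tau}\ \le\ R-1\ \le\ \frac{9}{4\tau},
$$

*and $R-1\le4\cdot2^{-\lfloor\tau/18\rfloor}$ when $\tau\ge18$. In particular, $R\to1$ if and only if $(n-k)/n^{2/3}\to\infty$.*

*(c) For every estimator for $h^\star$, there is a $P$ under which $\hat V/V\le2/\sqrt R$ or $\hat V/V\ge\sqrt R/2$ with probability at least $0.4$.*

**Example 3.3.** For $k=n-1$, the polynomial $Q$ is a multiple of $x$, and the estimator is a multiple of the jackknife. The ratio $j/r(j)$ increases from $n/(n-1)$ to $n(n-1)$. Hence $R(n,n-1)=(n-1)^2$, and no estimator improves on the worst-case distortion of the jackknife.

**Example 3.4.** If $k/n$ tends to a limit in $(1/2,1)$, the optimal relative bias is $e^{-\Theta(n)}$. Exact unbiasedness ends at $k=n/2$, but the bias stays exponentially small at every fixed fraction.

## 4 Ratio-Consistent Estimators

Consistency also requires control of fluctuations. In this section, $h$ is real-valued with a finite fourth moment and $\sigma>0$.

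**Definition 4.1.** The **normalized fourth cumulant** of $(h,P)$ is

$$
\kappa=\sigma^{-4}\max_{S_1,\dots,S_4}\big|\operatorname{cum}(h_{S_1},h_{S_2},h_{S_3},h_{S_4})\big|,
$$

where the maximum is over $k$-subsets of $[n]$.

The condition $\kappa\to0$ is a fourth-moment form of joint asymptotic normality. It does not require the linear term to dominate.

### 4.1 Up to Half of the Data

For $k\le n/2$, let $\tilde h$ be the ensemble built from $\lfloor n/2\rfloor$ observations. It is itself a base learner of order $\lfloor n/2\rfloor$, and it generates the same $U$. Write $\tilde\sigma^2$ and $\tilde\kappa$ for its variance and normalized fourth cumulant.

**Theorem 4.2.** *For all $1\le k\le n/2$, the estimator (2) satisfies*

$$
\mathbb E(\hat V_0-V)^2\le4\tilde\sigma^4\Big(\tilde\kappa+\frac1{n-1}\Big).
$$

*It is therefore ratio-consistent whenever $\tilde\sigma^2=O(V)$ and $\tilde\kappa\to0$.*

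The first condition says that halving the data increases the variance by at most a constant factor. Both conditions concern the half-sample ensemble, so a single member may be far from Gaussian. They differ from the moment assumptions of Xu et al. (2024), and they impose no growth restriction on $k\le n/2$.

### 4.2 Beyond Half of the Data

Let $1\le m<k$. The spread $W=M^{-1}\sum_S(h_S-U)^2$ has mean $\sigma^2-V$, so it remains to estimate $\sigma^2$. For a tuning parameter $B\ge1$, set

$$
q=m/k,\qquad L=\lceil64B^2/q\rceil,\qquad\beta=(B/L)^2 .
$$

With $T_L$ the Chebyshev polynomial of degree $L$, let

$$
\Pi(u)=\frac{T_L(2e^\beta u-1)}{T_L(2e^\beta-1)}=\sum_{i=0}^Lc_iu^i,\qquad
w_d=\sum_{i=0}^Lc_i\binom kd(1-e^{-\beta i})^de^{-\beta i(k-d)} .
$$

Our estimator is

$$
\hat V_B=\underbrace{\sum_{d=1}^mw_dD_d}_{\text{extrapolated member variance}}-\underbrace{W}_{\text{spread between members}} . \tag{5}
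$$

**Theorem 4.3.** *Let $k=k_n$ satisfy $1\le m<k$. Fix $\Gamma\ge3$ and numbers $\kappa_n\in(0,1)$. Let $\mathcal C_n$ be the class of pairs $(h,P)$ with $0<\sigma^2\le\Gamma V$ and $\kappa\le\kappa_n$.*

*(a) Suppose that $m/\sqrt n\to\infty$ and $(m/n)\log(1/\kappa_n)\to\infty$. Then there is a deterministic sequence $B_n\to\infty$ such that*

$$
\sup_{\mathcal C_n}\ \mathbb E\big(\hat V_{B_n}/V-1\big)^2\to0 .
$$

*(b) For every $K_0$ there is an $\eta>0$ such that the following holds for all large $n$ with $m\le K_0\sqrt n$. For every estimator for $h^\star$, some pair $(h^\star,P)\in\mathcal C_n$ has $\mathbb P(|\hat V/V-1|\ge\eta)\ge0.4$.*

*In particular, if $\kappa_n\le e^{-\sqrt n}$, uniformly ratio-consistent estimation is possible if and only if $(n-k)/\sqrt n\to\infty$.*

If $k/n$ is bounded away from one, part (a) needs only $\kappa_n\to0$. If $\kappa_n$ decays polynomially, it allows $n-k\gg n/\log n$. The threshold here is smaller than in Theorem 3.2 because $\mathcal C_n$ excludes learners with $\sigma^2\gg V$.

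## 5 Applications

### 5.1 Cross-Validation

Complete leave-$(m+1)$-out cross-validation of a symmetric algorithm $\mathcal A$ equals $U$ for

$$
h(x_1,\dots,x_k)=\frac1k\sum_{i=1}^k\operatorname{loss}\big(\mathcal A(x_{-i}),x_i\big).
$$

Conversely, every real symmetric $h$ has this form: let $\mathcal A$ store its training set and let the loss evaluate $h$. By Theorem 3.2, the variance of complete cross-validation can be estimated with vanishing relative bias, for all algorithms, losses and distributions, if and only if the held-out set has size $\gg n^{2/3}$.

Restricting to losses in $[0,1]$ does not change this. To exclude any given distortion below $R(n,k)$, our proof uses only finitely many values of $h^\star$, and these can be rescaled to $[0,1]$.

### 5.2 Randomized and Generative Ensembles

For a random forest, $h$ is the tree prediction averaged over its internal randomness. Draw a random pair $S,S'$ at distance $d$, and fit two independent trees to each set. Half the product of the two prediction differences is conditionally unbiased for $D_d$. The optimal distortion is therefore attained with $4m$ fits.

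For generative models, take $h$ to be the kernel mean embedding of the fitted distribution. Then $V$ is the variance term in the kernel-score decomposition of Gruber & Buettner (2024). Their sample-based variance estimator, applied to two fitted models, is unbiased for $\frac12\|h_S-h_{S'}\|^2$. Hence distortion $R(n,k)$ is attainable from generated samples alone.

### 5.3 An Ensemble Without a Dominant Linear Term

Let $X_i\sim N(0,I_b)$ and $h_S=\|k^{-1}\sum_{i\in S}X_i\|^2$, with $k>n/2$. The spectrum is supported on $\{1,2\}$ and $a_2=(k-1)a_1$. The linear term thus carries a fraction $O(1/n)$ of $V$.

We have $\sigma^2/V\le1/r(2)\le4$. Cumulants add over the $b$ independent coordinates, each of which has kurtosis $15$, so $\kappa\le18/b$. Theorem 4.3 applies at every fixed fraction in $(1/2,1)$ when $b\to\infty$. For $b=n$, it applies whenever $n-k\gg n/\log n$.

## 6 Limitations

The estimator of Theorem 3.2 optimizes bias. It may be negative and may have a very large variance. The constants in that theorem are not optimized. Section 4 concerns complete averages, and Monte Carlo versions have additional variance.

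The threshold $\sqrt n$ is shown to be sharp for $\kappa_n\le e^{-\sqrt n}$. For larger $\kappa_n$, the range $\sqrt n\ll m\lesssim n/\log(1/\kappa_n)$ remains open. We have not verified the cumulant condition for greedy trees.

Some condition on fluctuations is needed even at $k=n/2$. Let $X_i$ be Bernoulli with mean $\lambda/n$, and let $h$ indicate that the subsample contains a one. Then $V\to e^{-3\lambda/4}-e^{-\lambda}$. This limit differs between $\lambda=1$ and $\lambda=2$, which cannot be distinguished consistently.

## 7 Conclusion

With $m$ omitted observations, the worst-case information about the spectrum consists of its moments of orders $1$ to $m$. These determine the ensemble variance up to vanishing relative error exactly when $m\gg n^{2/3}$. For nearly Gaussian ensembles whose variance is comparable to that of their members, consistent estimation is possible exactly when $m\gg\sqrt n$.

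## A Missing Proofs

Section A.1 constructs $h^\star$. Sections A.2 to A.4 prove Theorem 3.2. Section A.5 proves Theorem 4.2, and Sections A.6 and A.7 prove Theorem 4.3.

### A.1 A Base Learner That Hides Its Spectrum

For $a\in[0,\infty)^{\{0,\dots,k\}}$, write $V(a)=\sum_{j\ge1}a_jr(j)$. Call $a$ and $a'$ **matched** if $\sum_{j=0}^k(a_j-a'_j)p(j)=0$ for every polynomial $p$ of degree at most $m$.

**Lemma A.1.** *There is a real base learner $h^\star$ of order $k$ on a countable space with the following property. For every $a$ and $N\ge n$, there is a random distribution $P_{a,N}$, taking finitely many values that are each finitely supported, such that:*

*(i) If $a$ and $a'$ are matched, samples of size $n$ from $P_{a,N}$ and $P_{a',N}$ have the same unconditional law.*

*(ii) As $N\to\infty$, the variance $V$ under $P_{a,N}$ tends to $V(a)$ in $L^1$. Also, $\sigma^2\to\sum_{j\ge1}a_j$ and all joint fourth cumulants of the $h^\star_S$ tend to zero in probability.*

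*Proof.* Let $\mathbb G=\mathbb Q/\mathbb Z$, and let $\mathbb G_N$ be its subgroup of order $N!$. Fix a bijection $\iota:\mathbb G\to\mathbb Q$ with $\iota(0)=0$.

An observation is a pair $(v,s)$. Here $v\in\mathbb N$ is a label, and $s$ is a finitely supported function from the $k$-subsets of $\mathbb N$ to $\mathbb G$. Set

$$
h^\star\big((v_1,s_1),\dots,(v_k,s_k)\big)=\iota\Big(\sum_{i=1}^ks_i(\{v_1,\dots,v_k\})\Big)
$$

if the labels are distinct, and $h^\star=0$ otherwise.

Take independent standard normal variables $Z_T$, indexed by subsets of $\mathbb N$ of size at most $k$. For each $k$-set $I\subseteq[N]$, let

$$
Y_I=\sum_{T\subseteq I}\Big(a_{|T|}\Big/\binom k{|T|}\Big)^{1/2}Z_T .
$$

This is a centered Gaussian array with $\operatorname{Cov}(Y_I,Y_{I'})=\sum_{j=0}^ka_j\phi_d(j)$, where $d=|I\setminus I'|$.

Let $\gamma_I\in\mathbb G_N$ minimize $|\iota(\gamma_I)-Y_I|$, with a fixed rule for ties. The rounding error is at most $|Y_I|$ and tends to zero, so it tends to zero in every $L^p$ with $p<\infty$.

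Given the array, and independently for each $I$, draw shares $(s_v(I))_{v\in I}$ uniformly from the tuples in $\mathbb G_N^k$ with sum $\gamma_I$. Set all other values of $s_v$ to zero. Let $P_{a,N}$ be uniform on $\{(v,s_v):v\in[N]\}$.

For (i), condition on the sampled labels. They are independent of the array and the shares, and they form a set $A$ with $|A|\le n$. If $I\not\subseteq A$, at most $k-1$ of its shares are observed. These shares are independent, uniform, and independent of the array. Hence the conditional law of the sample is determined by the law of $(Y_I)_{I\subseteq A}$. Any two $k$-subsets of $A$ have distance $d\le m$, and $\deg\phi_d=d$. Matched vectors therefore give the same Gaussian law.

For (ii), fix up to four $k$-subsets of $[n]$. Under $P_{a,N}$, the expectation of the product of the corresponding $h^\star_S$ is an average over the $N^n$ label tuples. Its terms have moments of every order bounded uniformly in $N$. A fraction $O(1/N)$ of tuples contain a repeated label, and a fraction $O(1/N)$ of pairs of tuples share a label. Terms with disjoint labels are independent given $Z_\emptyset$.

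Expanding the square shows that this average converges in $L^2$ to the corresponding mixed moment of the unrounded array, conditional on $Z_\emptyset$. Conditionally, that array is Gaussian with constant mean and covariance $\sum_{j\ge1}a_j\phi_d(j)$. This gives the limits in (ii). The convergence of $V=\mathbb EU^2-(\mathbb EU)^2$ holds in $L^1$ because both moments converge in $L^2$. ∎

### A.2 Upper Bounds on the Linear Program

Let $\mathcal R=\{p/r:\deg p\le m\}$. Then $E$ is the minimum of $\max_{j\in[k]}|f(j)|$ over $f\in\mathcal R$ with $f(0)=1$.

For $\alpha\in\{0,1\}$ and $\alpha\le x<k$, define

$$
s_i=\sqrt{\frac i{k+i-\alpha}},\qquad y=\sqrt{\frac{x-\alpha}{k-x}},\qquad\Theta_\alpha(x)=2\sum_{i=1}^m\arctan(s_iy),\qquad F_\alpha=\cos\Theta_\alpha .
$$

With $\mathrm i$ the imaginary unit,

$$
F_\alpha=\frac{\prod_i(1+\mathrm is_iy)^2+\prod_i(1-\mathrm is_iy)^2}{2\prod_i(1+s_i^2y^2)} .
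$$

The numerator is a polynomial of degree $m$ in $y^2$, and

$$
(k-x)(1+s_i^2y^2)=\frac{(k-\alpha)(k+i-x)}{k+i-\alpha}.
$$

Multiplying numerator and denominator by $(k-x)^m$ shows that $F_\alpha\in\mathcal R$. Clearly $|F_\alpha|\le1$ on $[\alpha,k]$.

**All values of $\tau$.** Take $\alpha=1$. At $x=0$ we have $y^2=-1/k$. Thus $F_1(0)=\cosh2\Lambda$, where

$$
\Lambda=\sum_{i=1}^m\operatorname{artanh}\frac{s_i}{\sqrt k}\ \ge\ \sum_{i=1}^m\frac{\sqrt i}n\ \ge\ \frac23\sqrt\tau .
$$

The function $F_1/F_1(0)$ gives $E\le1/\cosh2\Lambda<1$, and so

$$
\frac{1+E}{1-E}-1\le\frac1{\sinh^2\Lambda}\le\frac9{4\tau}. \tag{6}
$$

**Large $\tau$.** Let $\tau\ge18$ and $t=\lfloor\tau/18\rfloor\le m$. Take $\alpha=0$. The phase $\Theta_0$ increases from $0$ to $m\pi$. Hence $F_0(0)=1$, and $F_0$ has zeros $0<\xi_1<\dots<\xi_m$ with $\Theta_0(\xi_i)=(i-\frac12)\pi$.

We have $s_iy\ge\sqrt{ix}/n$, and $\arctan u\ge\pi u/4$ on $[0,1]$. It follows that $\Theta_0(x)\ge\frac\pi3\sqrt{x\tau}$. For $i\le t$, this gives $\Theta_0(i/2)\ge i\pi$ and hence $\xi_i\le i/2$.

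Move the first $t$ zeros to the integers by setting

$$
f(x)=F_0(x)\prod_{i=1}^t\frac{\xi_i}{i}\cdot\frac{x-i}{x-\xi_i}.
$$

After cancellation, $f\in\mathcal R$, $f(0)=1$ and $f(1)=\dots=f(t)=0$. For $t<x\le k$, each factor in the product lies in $[0,\frac12]$. Therefore $E\le2^{-t}$ and

$$
\frac{1+E}{1-E}-1\le4\cdot2^{-t}. \tag{7}
$$

### A.3 The Exact Distortion

**Achievability.** Let $p$ solve (4), and put $Q=(r-p)/(1-E)$. Then $Q(0)=0$ and

$$
1\le\frac{Q(j)}{r(j)}\le\frac{1+E}{1-E}\qquad(j\in[k]).
$$

By (1) and (3), the corresponding estimator has distortion at most $(1+E)/(1-E)$.

**Lower bound.** Suppose that $\mu\in\mathbb R^k$ satisfies

$$
p(0)=\sum_{j=1}^k\mu_jp(j)\qquad\text{whenever }\deg p\le m. \tag{8}
$$

Let $\mu^+$ and $\mu^-$ be its positive and negative parts. Then $a=(0,\mu^+)$ and $a'=(1,\mu^-)$ are matched. Taking $p=r$ gives $V(a)-V(a')=1$.

Let an estimator for $h^\star$ have distortion at most $R'$. Average its defining inequalities over the finite priors of Lemma A.1. By part (i), the estimator has the same overall mean under both priors. Letting $N\to\infty$ and using part (ii) gives $V(a)\le R'V(a')$, that is,

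$$
R'-1\ \ge\ \Big(\sum_j\mu_j^-r(j)\Big)^{-1}. \tag{9}
$$

Since $k\ge m+1$, the expression $\max_j|p(j)|/r(j)$ is a norm on polynomials of degree at most $m$. Evaluation at zero has dual norm $1/E$. By the Hahn–Banach theorem, some $\mu$ satisfies (8) with $\sum_j|\mu_j|r(j)=1/E$. For this choice,

$$
V(a)=\tfrac12(E^{-1}+1),\qquad V(a')=\tfrac12(E^{-1}-1).
$$

This proves Theorem 3.2(a). The upper bounds in part (b) are then (6) and (7).

For part (c), use the same pair. Choose $N$ so that, under each prior, $V$ is within a factor $2$ of its limit with probability at least $0.9$. Under the common law of the data, one of the events

$$
\hat V\le\sqrt{V(a)V(a')},\qquad \hat V>\sqrt{V(a)V(a')}
$$

has probability at least $\frac12$. In the first case, $\hat V/V\le2/\sqrt R$ with probability at least $0.4$ under the prior for $a$. In the second, $\hat V/V\ge\sqrt R/2$ with probability at least $0.4$ under the prior for $a'$. The same bound must then hold for some fixed $P$. ∎

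### A.4 The Lower Bound in Theorem 3.2(b)

We construct solutions of (8) by Lagrange interpolation. The next lemma bounds their weights.

**Lemma A.2.** *Let $1\le t\le m$ be an integer and let $A\ge2/t$. Let $v_0<\dots<v_m$ list the numbers*

$$
1,2,\dots,t,\quad At^2,A(t+1)^2,\dots,Am^2 .
$$

*Let $y_i>0$ be such that $y_i/v_i$ is nondecreasing, and put $\omega_l=\prod_{i\ne l}y_i/|y_i-y_l|$. Then $\sum_l\omega_l\le e^{4t}$. If $t=1$, then also $\sum_{l\ge1}\omega_l\le8/A$.*

*Proof.* Monotonicity gives $|1-y_l/y_i|\ge|1-v_l/v_i|$ for all $i\ne l$. We may therefore assume $y_i=v_i$.

Consider the node with value $u\in[t]$. We have $u/(Ai^2)\le\frac12$ for $i\ge t$, and $\sum_{i\ge t}i^{-2}\le2/t$. Its weight is therefore

$$
\binom tu\prod_{i=t}^m\Big(1-\frac u{Ai^2}\Big)^{-1}\le\binom tue^{4/A}\le\binom tue^{2t}.
$$

Next consider the node $Au^2$ with $t\le u\le m$. The first $t$ nodes contribute a factor of at most $t!\,(2/(Au^2))^t$. For the other nodes, use

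$$
\prod_{\substack{1\le i\le m\\ i\ne u}}\frac{i^2}{|i^2-u^2|}=\frac{2(m!)^2}{(m-u)!(m+u)!}\le2 .
$$

Removing the indices $i<t$ multiplies this product by at most $u^{2t-2}/((t-1)!)^2$. The weight is thus at most $2(2/A)^tt^2/(t!\,u^2)$.

Summing over $u$ gives at most $4(2/A)^tt^2/t!$. This equals $8/A$ for $t=1$, and it is always at most $4t^2e^t$. Finally, $2^te^{2t}+4t^2e^t\le e^{4t}$. ∎

For integers $1\le x_0<\dots<x_m\le k$, identity (8) holds with

$$
\mu_{x_l}=\prod_{i\ne l}\frac{x_i}{x_i-x_l}
$$

and all other entries zero. Note that $\mu_{x_0}>0$.

Put $y(x)=nx/(n-x)$. Since $r(x)\le(1-x/n)^m$ on $[0,k]$,

$$
|\mu_{x_l}|\,r(x_l)\le\prod_{i\ne l}\frac{x_i(n-x_l)}{n|x_i-x_l|}=\prod_{i\ne l}\frac{y(x_i)}{|y(x_i)-y(x_l)|}. \tag{10}
$$

**Case $m\le n/20$.** Take $A=1/(200\tau)$ and $t=\lceil400\tau\rceil$. Then $t\le m$ and $At\ge2$. We choose integer nodes for which $y(x_l)/v_l$ is nondecreasing.

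The first $t$ nodes are $1,\dots,t$. Their ratios $y(x_l)/v_l$ increase and lie in $[1,2]$. For $i=t,\dots,m$ in turn, let $\rho$ be the most recent ratio. Put $z=\rho Ai^2$ and $\xi=y^{-1}(z)$, and choose $x=\lceil\xi\rceil$ as the next node. This node exceeds its predecessor, and the ratio does not decrease.

We check by induction that $\rho\le50$. Under this hypothesis, $z\le n^2/(4m)$, and so

$$
n-\xi=\frac{n^2}{n+z}\ge2m .
$$

In particular, $x\le k$. Rounding multiplies the ratio by

$$
\frac{y(x)}{y(\xi)}\le\exp\Big(\frac1\xi+\frac2{n-\xi}\Big)=\exp\Big(\frac1z+\frac3n+\frac{2z}{n^2}\Big)\le\exp\Big(\frac1{Ai^2}+\frac3n+\frac1{2m}\Big).
$$

These exponents sum to less than $2$. The ratio therefore stays below $2e^2<50$, which closes the induction.

Now combine (9), (10) and Lemma A.2. If $\tau\le1/400$, then $t=1$ and $R-1\ge A/8=1/(1600\tau)$. Otherwise $t\le800\tau$ and $R-1\ge e^{-3200\tau}$.

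**Case $m>n/20$.** Use the nodes $1,\dots,m+1$. Then $|\mu_j|=\binom{m+1}j$. Since $m<400\tau$, inequality (9) gives $R-1\ge2^{-m-1}\ge e^{-800\tau}$. Here too $\tau>1/400$.

In every case, $R-1\ge e^{-3200\tau}/(1600\tau)$. This completes the proof of Theorem 3.2. ∎

### A.5 Variance of Quadratic Estimators

We use the following facts about the Johnson scheme (Delsarte, 1973). The real functions on $k$-subsets of $[n]$ form an orthogonal sum of spaces $\mathcal E_l$, for $0\le l\le\min(k,m)$, of dimensions

$$
\nu_l=\binom nl\frac{n-2l+1}{n-l+1}.
$$

The space $\mathcal E_0$ consists of the constants, and $\mathcal E_l$ contains

$$
\chi_l(S)=\prod_{i=1}^l\big(\mathbf 1_{2i-1\in S}-\mathbf 1_{2i\in S}\big).
$$

Every matrix whose entries depend only on $|S\cap S'|$ acts as a scalar on each $\mathcal E_l$.

For $l\ge1$, the dimension formula gives $\nu_l\ge\binom nl/n$ and $\nu_l\ge(n-1)/2$. For $l\le n/3$, it gives $\nu_l\ge\frac12\binom nl$.

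**Lemma A.3.** *Let $G$ be such a matrix, with zero row sums and absolute row sums at most $\gamma$. Let $g_l$ be its eigenvalue on $\mathcal E_l$. For the vector $H=(h_S)_S$,*

$$
\operatorname{Var}\big(M^{-1}H^\top GH\big)\le\sigma^4\Big(2\max_{l\ge1}\frac{g_l^2}{\nu_l}+\gamma^2\kappa\Big).
$$

*Proof.* Since $G$ annihilates constants, we may center $H$. Let $\Sigma$ be its covariance matrix. Expanding fourth moments into covariances and cumulants shows that the variance is $2M^{-2}\operatorname{tr}((G\Sigma)^2)$ plus a term of size at most $\gamma^2\kappa\sigma^4$.

Write the eigenvalue of $\Sigma$ on $\mathcal E_l$ as $Me_l/\nu_l$. Then $e_l\ge0$ and $\sum_le_l=\sigma^2$. The trace term equals $2\sum_{l\ge1}g_l^2e_l^2/\nu_l$, which gives the bound. ∎

Let $A_d$ be the symmetric stochastic matrix that averages over sets at distance $d$. Let $J$ be the matrix of ones.

*Proof of Theorem 4.2.* Replacing $h$ by $\tilde h$ changes neither $U$ nor the average over disjoint pairs in (2). We may thus take $k=\lfloor n/2\rfloor$. The estimator is unbiased and corresponds to $G=J/M-A_k$. This matrix has $|g_l|\le1$ and $\gamma\le2$, so Lemma A.3 gives the result. ∎

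For $k>n/2$, we need the eigenvalues more precisely. Write $\Delta F(x)=F(x+1)-F(x)$.

**Lemma A.4.** *Let $m<k$, let $G=\sum_{d=1}^mw_d(I-A_d)$, and let $Q$ be as in (3). For $1\le l\le m$,*

$$
g_l=\frac{(k)_l}{(m)_l}\,\Delta^l\Big[\frac Q{r_{m-l+1}}\Big](0).
$$

*Proof.* For $0\le j\le k$, let $\Sigma_j$ have entries $\binom{|S\cap S'|}j/\binom kj$. Then $M^{-1}\operatorname{tr}(G\Sigma_j)=Q(j)$.

Let $T$ range over $j$-sets, with $j\ge l$. Antisymmetry within each pair $\{2i-1,2i\}$ gives

$$
\sum_{S'\supseteq T}\chi_l(S')=\binom{n-j-l}{m-l}\chi_l(T),\qquad\sum_{T\subseteq S}\chi_l(T)=\binom{k-l}{j-l}\chi_l(S).
$$

For $j<l$, the first sum vanishes. Hence $\Sigma_j$ has eigenvalue $\frac{(j)_l}{(k)_l}\binom{n-j-l}{m-l}$ on $\mathcal E_l$. Computing the trace from the eigenvalues yields

$$
Q(j)=\sum_{i=1}^mg_i\,\frac{\nu_i\,(m)_i}{(k)_i(n)_i}\,(j)_i\,r_{m-i}(j).
$$

Divide by $r_{m-l+1}(j)$ and apply $\Delta^l$ at zero. The terms with $i<l$ are polynomials of degree $l-1$, so they contribute nothing. The terms with $i>l$ vanish at $0,\dots,l$. For $i=l$, only the value at $j=l$ is nonzero, and

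$$
\Delta^l\Big[\frac{(x)_l}{1-x/(n-l+1)}\Big](0)=\frac{l!\,(n-l+1)}{n-2l+1}=\frac{(n)_l}{\nu_l}.
$$

This proves the formula. ∎

### A.6 Consistency Beyond Half of the Data

We prove Theorem 4.3(a). First fix $B\ge1$. We write $C_B$ for constants that depend only on $B$. Since $64\le L\le65B^2k/m$, the hypotheses imply

$$
L=o(\sqrt n),\qquad L=o(m),\qquad L=o\big(\log(1/\kappa_n)\big). \tag{11}
$$

**The weights.** All zeros of $\Pi$ lie in $(0,e^{-\beta})$, so its coefficients alternate in sign. Hence

$$
\sum_{d=0}^m|w_d|\le\sum_i|c_i|=|\Pi(-1)|\le(4e^\beta+2)^L\le7^L .
$$

Let $u=e^{-\beta i}$ with $0\le i\le L$, and put $v=1/u-1$. Since $\beta L\le q/64$, we have $v\le q/32$. For complex $z$,

$$
\sum_{d=0}^m\binom kd(1-u)^du^{k-d}\phi_d(z)=u^k\sum_{d=0}^m\binom{k-z}dv^d .
$$

Extending the sum on the right to infinity gives $u^z$. For $|z|\le k$, the omitted tail has modulus at most

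$$
\sum_{d>m}\binom{2k+d-1}dv^d\le2^{-m}(1-2v)^{-2k}\le2^{-m}e^{m/4}\le e^{-m/3}.
$$

Apply this at $z$ and at $0$, and sum with the coefficients $c_i$. The polynomial $Q$ in (3) then satisfies

$$
\big|Q(z)-1+\Pi(e^{-\beta z})\big|\le2\cdot7^Le^{-m/3}=o(1)\qquad(|z|\le k). \tag{12}
$$

**Bias.** We have

$$
T_L(2e^\beta-1)=T_{2L}(e^{\beta/2})\ge T_{2L}(\cosh\sqrt\beta)=\cosh2B .
$$

Thus $|\Pi(e^{-\beta j})|\le1/\cosh2B$ for $j\ge1$. Combining (3), (12) and $\mathbb EW=\sigma^2-V$ gives

$$
|\mathbb E\hat V_B-V|\le\sigma^2\Big(\frac1{\cosh2B}+o(1)\Big). \tag{13}
$$

**Eigenvalues with $1\le l\le L$.** Let $s=2l^2$. By (11), $s\le k/2$ for large $n$. On the circle $|z|=s$, we have $|e^{-\beta z}-1|\le e^{\beta s}-1$. Factoring $\Pi$ over its zeros gives

$$
|\Pi(e^{-\beta z})|\le\Pi(e^{\beta s})\le T_{2L}\big(e^{\beta(s+1)/2}\big)\le\exp\big(q(s+1)+2B\sqrt{s+1}\big).
$$

The last step uses $T_{2L}(e^{y/2})\le(e^{y/2}+\sqrt{e^y-1})^{2L}\le e^{Ly+2L\sqrt y}$ for $y\ge0$.

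On the same circle, $|r_{m-l+1}(z)|\ge(1-s/k)^m\ge e^{-2qs}$. Moreover, $qs\le130B^2l$. Together with (12), these bounds show that $F=Q/r_{m-l+1}$ satisfies $|F|\le C_B^l$ on the circle.

The poles of $F$ lie outside the circle, and $|z-j|\ge l^2$ on it for $0\le j\le l$. The residue theorem gives

$$
|\Delta^lF(0)|=\Big|\frac{l!}{2\pi\mathrm i}\oint\frac{F(z)\,dz}{z(z-1)\cdots(z-l)}\Big|\le\frac{2\,l!}{l^{2l}}\,C_B^l .
$$

Since $(m)_l\ge(m/e)^l$, Lemma A.4 yields $|g_l|\le(C_B/(ql))^l$. Using $\nu_l\ge\frac12(n/l)^l$, we obtain

$$
\max_{1\le l\le L}\frac{g_l^2}{\nu_l}\le\max_{1\le l\le L}2\Big(\frac{C_B\,n}{m^2}\Big)^l\to0 .
$$

**Eigenvalues with $L<l\le m$.** Here $|g_l|\le2\cdot7^L$ and $\nu_l\ge(n/L)^L/n$. For large $n$,

$$
\frac{g_l^2}{\nu_l}\le4n\Big(\frac{49L}n\Big)^L\le4n\Big(\frac{49}{\sqrt n}\Big)^{64}\to0 .
$$

**Conclusion.** We have $\sum_dw_dD_d=M^{-1}H^\top GH$, with absolute row sums at most $2\cdot7^L$. By (11), $49^L\kappa_n\to0$. Lemma A.3 shows that this statistic has variance $o(\sigma^4)$. Applying the same lemma to $I-J/M$ gives $\operatorname{Var}W=o(\sigma^4)$.

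All bounds are uniform over $\mathcal C_n$. With (13) and $\sigma^2\le\Gamma V$, we get

$$
\limsup_{n\to\infty}\ \sup_{\mathcal C_n}\ \mathbb E\big(\hat V_B/V-1\big)^2\le\frac{\Gamma^2}{\cosh^22B}.
$$

This holds for every fixed $B$, so a diagonal argument provides the sequence $B_n$. ∎

### A.7 Impossibility at the Square-Root Scale

We prove Theorem 4.3(b). Let $A=k/(3m^2)$ and $t=\lceil2/A\rceil$. Then $t\le12K_0^2+1$, and $t\le m$ for large $n$.

Repeat the rounding construction of Section A.4 with $y(x)=x$. The first $t$ ratios equal one, and step $i$ multiplies the ratio by at most $1+1/(Ai^2)$. All ratios are therefore at most $e$, and the last node is at most $eAm^2\le k$. By Lemma A.2, the resulting solution of (8) has

$$
\|\mu\|_1\le K:=e^{4(12K_0^2+1)} .
$$

Start from the matched pair $(0,\mu^+)$ and $(1,\mu^-)$, and add $4K$ to coordinate $1$ of both. The resulting vectors $a$ and $a'$ are still matched, and $V(a)-V(a')=1$. In each vector, the coordinates $j\ge1$ sum to at most $5K$. Both $V(a)$ and $V(a')$ are at least $4Kr(1)>2K$.

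By Lemma A.1(ii), we can choose $N$ so that the following holds with probability at least $0.9$ under each prior: the pair $(h^\star,P)$ lies in $\mathcal C_n$, and $V$ is within $\frac14$ of its limit.

The events $|\hat V-V(a)|<\frac12$ and $|\hat V-V(a')|<\frac12$ are disjoint. One of them therefore has probability at most $\frac12$ under the common law of the data. Under the corresponding prior, with probability at least $0.4$, we have $(h^\star,P)\in\mathcal C_n$, $V\le6K$ and $|\hat V-V|\ge\frac14$. Hence some fixed $P$ satisfies the claim with $\eta=1/(24K)$. ∎
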